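# A Round–Space Trade-off for Massively Parallel Single-Source SimRanks with Sub-linear Lineage

Claude

*Autonomous unpublished manuscript*

## Abstract

SimRank scores two nodes of a directed graph by the probability that random walks from them meet. Luo and Zhu showed that all scores from one source can be approximated within $\epsilon$ in $O(\log^2\log n)$ rounds of Massively Parallel Computation (MPC), with $n^\alpha$ space per machine. Their total space grows as $n/\epsilon^2$. We ask how much accuracy a few rounds can deliver when the total space is only $K$ times the input size.

For $\epsilon\ge 1/n$, we prove that every algorithm with *strongly sub-linear lineage* needs $\Omega(\log(1/\epsilon)/\log(K\log n))$ rounds. Roughly, this restriction says that on graphs where all nodes have few ancestors, each score is computed from at most $n^{1-\Omega(1)}$ input edges. Message encodings, routing and local computation are unrestricted, and no hardness conjecture is used. For $\epsilon\ge n^{-1/2}$ and $K$ above a fixed power of $\log n$, we match the bound up to an additive $O(\log\log(1/\epsilon))$. Within this class and with near-linear total space, error $n^{-\theta}$ for fixed $0<\theta\le 1/2$ therefore takes $\Theta(\log n/\log\log n)$ rounds, and the best error achievable in $O(\log^2\log n)$ rounds is $2^{-\Theta(\log^3\log n)}$.

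## 1 Introduction

Many graph mining tasks rank nodes by their resemblance to a query node. SimRank [2] measures this resemblance from the links alone. Fix a decay factor $c\in(0,1)$, and let $\mathcal I(v)$ be the set of in-neighbors of $v$. Then $\mathrm{sim}(v,v)=1$, and for $u\ne v$,

$$\mathrm{sim}(u,v)=\frac{c}{|\mathcal I(u)|\,|\mathcal I(v)|}\sum_{u'\in \mathcal I(u)}\sum_{v'\in \mathcal I(v)}\mathrm{sim}(u',v'). \tag{1}$$

The right side is read as $0$ if either set is empty. In the single-source problem, we are given a graph with $n$ nodes and $m$ edges and a source $s$. We must estimate $\mathrm{sim}(s,u)$ within absolute error $\epsilon$ for every node $u$.

### 1.1 Limits of Distributed SimRank Computation

Luo and Zhu [1] solved this problem in the MPC model [3] in $O(\log^2\log n)$ rounds, using the random-walk sampler of Łącki et al. [4]. Their round bound holds for errors almost as small as $3/n$. Their total space, however, contains the term $n/\epsilon^2$, which is far from linear when $\epsilon$ is polynomially small.

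Other fast MPC algorithms pay a similar price. Kapralov et al. [5] trade total space for rounds when sampling walks. Graph exponentiation stores a whole neighborhood for each node, an overhead that Balliu et al. [6] avoid for locally checkable problems on forests.

Existing lower bounds do not show that this price is necessary.

- The general bound $\Omega(\log_S n)$ of Roughgarden et al. [7] is a constant when each machine has $S=n^\alpha$ words.
- Beame et al. [8] prove bounds logarithmic in the length of a chain query. They require messages to be join tuples, and they restrict routing.
- The one-versus-two-cycles conjecture gives bounds of order $\log\log n$ for short walks [4], and for component-stable algorithms for local problems [9].
- Pietracaprina et al. [10] prove space–round trade-offs for conventional matrix multiplication by counting elementary products. Our instances can be solved with a linear number of arithmetic operations.
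- Chung et al. [11] obtain large round bounds for functions defined by a random oracle.

**Open Problem.** The result of [1] thus leaves the following question.

*Can single-source SimRank be computed to polynomially small error in $\mathrm{poly}(\log\log n)$ rounds, with $n^\alpha$ space per machine and $\tilde O(m+n)$ space in total?*

**Table 1: Rounds and total space, with $n^\alpha$ space per machine.**

| Result | Rounds | Total space | Scope |
|---|---|---|---|
| Luo and Zhu [1] | $O(\log^2\log n)$ | $\tilde O\big(m+n^{1+o(1)}+\frac{n}{(\epsilon-3/n)^2}\big)$ | $\epsilon>3/n$ |
| Theorem 1 | $\Omega\big(\frac{\log(1/\epsilon)}{\log(K\log n)}\big)$ | $K(m+n)$ | $\epsilon\ge1/n$; traceable, with lineage size $n^{1-\Omega(1)}$ |
| Theorem 2 | $O\big(\frac{\log(1/\epsilon)}{\log K}+\log\log\frac1\epsilon\big)$ | $\tilde O(m+Kn+\epsilon^{-2})$ | $1/n\le\epsilon\le1/4$ |

### 1.2 Our Main Results

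We answer the question negatively for a broad class of algorithms, defined in Section 2.1. An algorithm is *traceable* if its machines can mark the words from which each new word is computed, in a way that accounts for the effect of an edge on an output. The *lineage* of an output is the set of input edges reached by following these marks. The *lineage size* $\Lambda$ bounds the expected size of this set on graphs with in-degree at most $8$ and at most $\sqrt n$ ancestors per node.

Every MPC algorithm can be made traceable with $\Lambda=O(n)$. The algorithm of [1] can be made traceable with $\Lambda=O(\sqrt n)$. Both facts are shown in Appendix A.

**Theorem 1.** *Fix $c,\alpha\in(0,1)$. There is $\kappa>0$ such that the following holds for all large $n$. Suppose a traceable algorithm with lineage size $\Lambda$ uses $R$ rounds, at most $n^\alpha$ words per machine, and at most $K(m+n)$ words in total, where $K\ge1$. Suppose that, on every input and for each node $u$, it estimates $\mathrm{sim}(s,u)$ within $\epsilon$ with probability at least $2/3$. Then*

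$$R+1\ \ge\ \kappa\cdot\frac{\log\min\{1/\epsilon,\ n/\Lambda\}}{\log(K\log n)}.$$

The theorem also applies when the lineage is almost linear. A positive answer to the open problem would require $\Lambda\ge n/2^{\mathrm{poly}(\log\log n)}$, on graphs where each true score depends on only $O(\sqrt n)$ edges. To our knowledge, this is the first lower bound that trades rounds against total space for SimRank in MPC.

A companion algorithm shows that the trade-off has the right form.

**Theorem 2.** *Fix $c,\alpha\in(0,1)$. Let $1/n\le\epsilon\le1/4$ and $2\le K\le n$. There is a traceable algorithm with $\Lambda\le8\sqrt n$ that, on every directed graph, estimates all $\mathrm{sim}(s,u)$ within $\epsilon$ with probability at least $1-1/n$. It uses $O(\log(1/\epsilon)/\log K+\log\log(1/\epsilon))$ rounds, $n^\alpha$ words per machine, and $\tilde O(m+Kn+\epsilon^{-2})$ words in total.*

**Sources of the Techniques.** Theorem 1 adapts *cell sampling* from data structure lower bounds [12, 13, 14]. We combine it with the incompressibility of random permutations [15] and the hitting property of expander walks [16]. Compression arguments were used for MPC in [11], and our notion of lineage is modeled on dependency provenance [17]. The new step is to sample machine states and use the lineage they reveal to compress the graph.

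Theorem 2 combines Halton's sequential Monte Carlo method [18], coalescing walks [19], walk doubling [20], and the sample allocation of ExactSim [21].

## 2 Preliminaries

Logarithms are to base 2, and $\log^j\log n$ means $(\log\log n)^j$. We write $[N]=\{1,\dots,N\}$, and $\tilde O$ hides powers of $\log n$. A node $w$ is an *ancestor* of $v$ if there is a directed path, possibly of length zero, from $w$ to $v$.

**Table 2: Main notation.**

| Notation | Description |
|---|---|
| $M,\ S,\ R$ | Number of machines, words per machine, and rounds |
| $K$ | Overhead in total space |
| $\mathrm{Lin}(u),\ \Lambda$ | Lineage of the estimate for $u$, and lineage size |
| $L,\ N$ | Number of steps and layer width in the hard instance |
| $\pi,\ b$ | Permutations and bits that define the hard instance |

### 2.1 Distributed Computation Model

**Space and Rounds.** There are $M$ machines, each holding $S$ words of $O(\log n)$ bits. They know $n$, $m$, $s$ and $\epsilon$, and share a random string $\omega$ of unlimited length. Initially their memories hold the edges, one word per edge. The lower bound allows this placement to be any function of the graph and $\omega$.

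In each round, a machine maps its memory to at most $S$ addressed words. The words addressed to a machine, at most $S$ of them, form its next memory. A machine keeps a word by sending it to itself. After round $R$, the machines compute the estimates from their memories. Local computation is unrestricted.

For $S=n^\alpha$, sorting and prefix sums on polynomially many words take $O(1)$ rounds [24]. So do batches of table lookups and sparse matrix–vector products.

**Lineage.** A *marking rule* selects, for each word that a machine sends and each estimate that it outputs, some words of its current memory as *premises*. The rule may use that entire memory, the round number, the machine number and $\omega$. Marks take no space. Following premises backwards from the estimate for $u$ leads to a set $\mathrm{Lin}(u)$ of input edges.

Call $G$ and $G'$ *adjacent* if $G'$ is obtained by replacing one edge $e=(w,v)$ with an edge $e'=(w',v)$, where $v$ is not an ancestor of $s$. Call a graph *thin* if every node has in-degree at most $8$ and at most $\sqrt n$ ancestors.

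**Definition 1.** An algorithm with a marking rule is *traceable* if the following holds for all adjacent $G,G'$ and every node $u$. The runs on $G$ and $G'$ can be coupled so that, with probability at least $9/10$, at least one of these events occurs:

- the two estimates for $u$ are equal;
- $e\in\mathrm{Lin}(u)$ in the run on $G$;
- $e'\in\mathrm{Lin}(u)$ in the run on $G'$.

The algorithm has *lineage size* $\Lambda\ge1$ if $\mathbb E|\mathrm{Lin}(u)|\le\Lambda$ for every thin $n$-node graph, every source and every $u$.

A word need not be a function of its premises alone. For example, sorting pivots and load-balancing decisions may depend on the whole graph and remain unmarked, provided that they do not alter the estimates.

### 2.2 Approximate SimRank Computation

Let $P(v,w)=1/|\mathcal I(v)|$ for $w\in\mathcal I(v)$, and $P(v,w)=0$ otherwise. At each step, a *$\sqrt c$-walk* moves according to $P$ with probability $\sqrt c$ and otherwise stops. It also stops at a node without in-neighbors. Two walks *meet* if they are at the same node at the same step.

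The score $\mathrm{sim}(s,u)$ is the probability that independent $\sqrt c$-walks from $s$ and $u$ meet [22]. Let $D(w)$ be the probability that two independent $\sqrt c$-walks from $w$ do not meet after step $0$. Splitting on the last meeting gives the known identity [21, 22, 23]

$$\mathrm{sim}(s,u)=\sum_{t\ge0}\sum_w c^t\,P^t(u,w)\,D(w)\,P^t(s,w). \tag{2}$$

## 3 Warm-Up: A Layered Family of Graphs

We use the Margulis–Gabber–Galil expander [16, Theorem 8.2]. For every perfect square $N$, it provides permutations $g_1,\dots,g_8$ of $[N]$ with the following property. If $W$ is the average of their permutation matrices and $J$ is the matrix with all entries $1/N$, then

$$\|W-J\|_2\le 5\sqrt2/8<0.89. \tag{3}$$

Take permutations $\pi=(\pi_1,\dots,\pi_L)$ of $[N]$ and bits $b\in\{0,1\}^N$. The graph $G_{\pi,b}$ has source $s=s_0$ and the following in-neighbor sets, for $i\in[L]$, $v,w\in[N]$ and $j\in[8]$:

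$$\begin{aligned}
\mathcal I((i-1,v))&=\{(i,v,1),\dots,(i,v,8)\},\\
\mathcal I((i,v,j))&=\{(i,\ g_j(\pi_i(v)))\},\\
\mathcal I((L,w))&=\{z_{b_w}\},\\
\mathcal I(s_t)&=\{s_{t+1}\}\quad(0\le t<2L),\qquad \mathcal I(s_{2L})=\{z_1\}.
\end{aligned}$$

The nodes $z_0$ and $z_1$ have no in-neighbors. This gives $(9L+1)N+2L+3$ nodes, which we pad to $n$ with isolated nodes. The node names and the number of edges do not depend on $\pi$ or $b$. Every node has in-degree at most $8$ and at most $3\cdot8^L$ ancestors. We call the edge into $(L,w)$ the *terminal edge* of $w$.

A *route* is a pair $(u,a)\in[N]\times[8]^L$. Its positions are $v_0=u$ and $v_i=g_{a_i}(\pi_i(v_{i-1}))$, and its *end* is $v_L$. From now on we abbreviate the node $(0,u)$ to $u$.

**Lemma 1.** *Let $\Delta=c^{2L+1}8^{-L}$. Then $\mathrm{sim}(s,u)$ equals $\Delta$ times the number of routes from $u$ whose end $w$ has $b_w=1$.*

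*Proof.* Equation (1) gives $\mathrm{sim}(s_{2L},(L,w))=c\,b_w$. Applying it twice gives

$$\mathrm{sim}(s_{2i-2},(i-1,v))=\frac{c^2}{8}\sum_{j=1}^8\mathrm{sim}\big(s_{2i},(i,g_j(\pi_i(v)))\big).$$

The claim follows by downward induction on $i$. ∎

An error below $\Delta/2$ thus forces an algorithm to resolve $L$ successive averaging steps exactly. With overhead $K$, each node can store the nodes that it reaches in about $\log_8K$ steps. Once these tables are built, $O(1+L/\log K)$ rounds suffice. For $K\ge\log n$, we show that algorithms with small lineage cannot do asymptotically better.

## 4 A Round Lower Bound for Sub-linear Lineage

There are three obstacles to a lower bound. First, one machine may be able to hold all ancestors of a node, so counting dependencies gives only a constant. Second, the machines can resend the entire graph in every round, so no cut is a communication bottleneck. Third, a message may be any encoding of its sender's memory, and need not describe a path or a partial sum.

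### 4.1 Interpreting a Run as a Data Structure

For $0\le r\le R$, let *cell* $(r,j)$ be the memory of machine $j$ after round $r$. We call $r$ the *level* of the cell.

The *record* of a cell consists of $r$, $j$, the stored words and, if $r\ge1$, the origin of each word. An origin names the sender and the position of the word in the sender's outgoing list. When $M$ is polynomial in $n$, records can be written with a common length of $B=O(S\log n)$ bits.

Given $\omega$, a record determines everything that the machine sends or outputs from that cell, together with the premises. Hence the statement $e\in\mathrm{Lin}(u)$ has a witness consisting of one record per level. This remains true even when computing the estimate itself involves every machine.

### 4.2 Overview of Main Proof Steps

Call a route $(u,a)$ *traced* in a run if $|\mathrm{Lin}(u)|\le100\Lambda$ and $\mathrm{Lin}(u)$ contains the terminal edge of its end.

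**Tracing Routes.** An accurate algorithm traces a constant fraction of the routes on average.

**Sampling Cells.** We keep a fraction $p$ of the cells on each level, where $1/p\le K\,\mathrm{polylog}\,n$. Their records take at most $N/100$ bits. A fraction $p^{R+1}$ of the witnesses survives.

**Spreading the Survivors.** If $R$ is small, expansion forces the surviving routes to visit more than $N/100$ positions of some layer.

**Compressing a Permutation.** At each of these positions, the records confine the value of one permutation to a short list. This reveals more about a random permutation than $N/100$ bits can.

## 5 Detailed Lower Bound Arguments

In this section we fix an algorithm as in Theorem 1, and assume that the graphs $G_{\pi,b}$ are thin.

### 5.1 Tracing Routes

**Lemma 2.** *Suppose $\epsilon<\Delta/2$. For every $\pi$, the expected fraction of traced routes, over uniform $b$ and over $\omega$, is at least $1/10$.*

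*Proof.* Fix a route from $u$ with end $w$. Let $f(b)$ be the probability that the terminal edge of $w$ belongs to $\mathrm{Lin}(u)$ on input $G_{\pi,b}$. Let $b'$ be $b$ with bit $w$ flipped.

The graphs $G_{\pi,b}$ and $G_{\pi,b'}$ are adjacent. By Lemma 1, their scores at $u$ differ by at least $\Delta>2\epsilon$. Under any coupling, both estimates are accurate with probability at least $1/3$, and then they are unequal. Definition 1 gives

$$f(b)+f(b')\ge \frac13-\frac1{10}=\frac7{30}.$$

Since $b'$ is uniform when $b$ is, $\mathbb E f(b)\ge7/60$. By Markov's inequality, $|\mathrm{Lin}(u)|>100\Lambda$ has probability at most $1/100$. The route is therefore traced with probability at least $7/60-1/100>1/10$. ∎

### 5.2 Spreading the Survivors

The next lemma is the usual hitting bound for expander walks. It holds for every $\pi$, so its sets may depend on $\pi$. The proof is in Appendix B.1.

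**Lemma 3.** *Let $Y_1,\dots,Y_L\subseteq[N]$ each have size at most $N/100$. The fraction of routes with $v_{i-1}\in Y_i$ for all $i\in[L]$ is at most $0.9^L$.*

### 5.3 Sampling Cells and Compressing a Permutation

Set

$$h=\min\Big\{M,\ \Big\lfloor\frac{N}{100(R+1)B}\Big\rfloor\Big\},\qquad p=\frac hM .$$

**Lemma 4.** *Suppose that*

$$100\Lambda\cdot8^L\le N/2200\qquad\text{and}\qquad p^{R+1}>(18/19)^L. \tag{4}$$

*Fix $b$ and $\omega$, and choose $\pi_1,\dots,\pi_L$ independently and uniformly. The probability that at least a $0.95^L$ fraction of the routes is traced is at most $L\,2^{-N/100}$.*

*Proof.* **Sketches and lists.** A *sketch* is a string of $(R+1)hB$ bits, read as $h$ records for each level. There are at most $2^{N/100}$ sketches.

For a sketch $\sigma$ and $u\in[N]$, define $\mathrm{List}_\sigma(u)$ as follows. Start from any estimate for $u$ that is output by a recorded cell of level $R$. Follow premises and origins backwards, passing only through recorded cells. Collect every $w$ whose terminal edge is reached at level $0$. If the sketch is malformed, or more than $100\Lambda$ values are collected, use the empty list instead.

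With $\omega$ fixed, these lists depend on $\sigma$ alone. Each has at most $100\Lambda$ elements.

**Candidates.** For $i\in[L]$ and $v\in[N]$, define a set $C_{\sigma,i}(v)$ by doing the following for each $a\in[8]^L$.

1. Treat $v$ as position $v_{i-1}$ of a route with labels $a$. Undo steps $i-1,\dots,1$ to find its start $u$.
2. For each $w\in\mathrm{List}_\sigma(u)$, treat $w$ as position $v_L$. Undo steps $L,\dots,i+1$ to obtain a position $v'$.
3. Add each resulting value $g_{a_i}^{-1}(v')$ to $C_{\sigma,i}(v)$.

Every step of a route is a bijection once its label is fixed, so these operations are well defined. They never use $\pi_i$. By (4),

$$|C_{\sigma,i}(v)|\le100\Lambda\cdot8^L\le N/2200.$$

**The candidates rarely succeed.** Let $\tau=\lceil N/100\rceil$. Let $\mathcal E_{\sigma,i}$ be the event that $\pi_i(v)\in C_{\sigma,i}(v)$ for at least $\tau$ values of $v$.

Fix $\sigma$ and $i$, and condition on all permutations other than $\pi_i$. The candidate sets are now fixed, while $\pi_i$ is still uniform. Hence

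$$\Pr[\mathcal E_{\sigma,i}]\le\binom N\tau\Big(\frac{N/2200}{N-\tau+1}\Big)^{\tau}\le\Big(100e\cdot\frac{2}{2200}\Big)^{\tau}\le4^{-N/100}.$$

By a union bound over all sketches and all $i$, some $\mathcal E_{\sigma,i}$ occurs with probability at most $L\,2^{-N/100}$.

**Many traced routes make the candidates succeed.** Consider any $\pi$ for which at least a $0.95^L$ fraction of the routes is traced. For each traced route, fix a chain of premises from its estimate to its terminal edge. This chain uses one cell on each level.

Choose $h$ cells uniformly on each level, independently across levels. Say that a traced route *survives* if all cells of its chain are chosen. This happens with probability $p^{R+1}$. So for some choice, the survivors make up a fraction at least

$$0.95^L\,p^{R+1}>0.9^L$$

of all routes. Let $\sigma$ consist of the records of the cells in this choice.

Let $(u,a)$ be a survivor with end $w$. The procedure defining $\mathrm{List}_\sigma(u)$ collects $w$. Every terminal edge that it reaches lies in $\mathrm{Lin}(u)$, which has at most $100\Lambda$ elements. The list is therefore not discarded, and $w\in\mathrm{List}_\sigma(u)$.

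Let $Y_i$ be the set of positions $v_{i-1}$ of the survivors. By Lemma 3, $|Y_i|>N/100$ for some $i$, so $|Y_i|\ge\tau$. For each $v\in Y_i$, take a survivor with $v_{i-1}=v$. Using its labels and its end in the definition of $C_{\sigma,i}(v)$ produces $g_{a_i}^{-1}(v_i)=\pi_i(v)$. Thus $\mathcal E_{\sigma,i}$ occurs, and the previous paragraph's union bound completes the proof. ∎

If the hypotheses of Lemmas 2 and 4 both hold, averaging over $\pi$, $b$ and $\omega$ gives

$$\frac1{10}\le0.95^L+L\,2^{-N/100}. \tag{5}$$

Appendix B.2 shows that a counterexample to Theorem 1 would satisfy these hypotheses with $L$ and $N$ so large that (5) fails.

## 6 A Matching Algorithm

The algorithm evaluates Equation (2). It samples short paths in advance, and then uses them to reduce the error by a factor $\sqrt K$ in every $O(1)$ rounds. Set

$$\xi=\frac{(1-c)\epsilon}{5},\quad \ell=\Big\lceil\log_{1/c}\frac1\xi\Big\rceil,\quad H=2\ell+1,\quad Z=\Big\lceil\frac{12\ell}{\xi^2}\Big\rceil,\quad \delta=\frac1{HZ}.$$

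Then $\delta\le\xi$ and $\log(1/\delta)=O(\log(1/\epsilon))$.

Let $U$ be the set of pairs $(v,t)$, where $v$ is a node and $0\le t\le2\ell$. Define a matrix $Q$ on $U$ by $Q((v,t),(w,t+1))=P(v,w)$, with all other entries zero. It is nilpotent. The matrix $A=(I-Q)^{-1}$ satisfies $A((v,0),(w,t))=P^t(v,w)$.

**Lemma 5.** *Each of the following can be computed with error at most $\delta$ in every coordinate, with probability at least $1-n^{-3}$:*

1. *the vector $Ay$, for a given $y$ with $\|y\|_\infty\le1$;*
2. *row $(s,0)$ of $A$.*

*Each computation takes $O(\log\ell+\log(1/\epsilon)/\log K+1)$ rounds and $\tilde O(m+Kn)$ total space.*

**Lemma 6.** *Suppose we are given $\hat p_t(v)\in[0,1]$ with $|\hat p_t(v)-P^t(s,v)|\le\delta$ for all $(v,t)\in U$. In $O(1+\log\ell)$ rounds and $\tilde O(m+n+\epsilon^{-2})$ total space, we can compute values $\hat D(w)\in[0,1]$ such that, with probability at least $1-n^{-2}$,*

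$$P^t(s,w)\,|\hat D(w)-D(w)|\le2\xi\qquad\text{for all $w$ and all $t\le\ell$}.$$

**Algorithm 1: Overall procedure.**

1. Estimate row $(s,0)$ of $A$ by Lemma 5. Clip its entries to $[0,1]$ and call them $\hat p_t(w)$.
2. Compute $\hat D$ by Lemma 6.
3. Set $x(w,t)=c^t\hat D(w)\hat p_t(w)$ for $t\le\ell$, and $x(w,t)=0$ otherwise.
4. Estimate $Ax$ by Lemma 5, with fresh randomness. For each node $u$, output coordinate $(u,0)$.

Appendices B.3–B.5 prove the two lemmas and Theorem 2.

## 7 Summary of the Results

**Round Complexity.** Fix $c,\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. Consider traceable algorithms with $\Lambda\le n^{1-\gamma}$ and $S=n^\alpha$.

**Corollary 1.** *There is a constant $C$ such that the following holds for $n^{-1/2}\le\epsilon\le1/4$ and $\log^Cn\le K\le n$. Within this class, the optimal number of rounds with total space $K(m+n)$ is*

$$\Omega\Big(\frac{\log(1/\epsilon)}{\log K}\Big)\qquad\text{and}\qquad O\Big(\frac{\log(1/\epsilon)}{\log K}+\log\log\frac1\epsilon\Big).$$

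*Proof.* In Theorem 1, $\min\{1/\epsilon,n/\Lambda\}\ge(1/\epsilon)^{\gamma}$ and $\log(K\log n)\le2\log K$. For the upper bound, apply Theorem 2 with $\sqrt K$ in place of $K$. The remaining factor $\sqrt K$ absorbs the powers of $\log n$. ∎

**Space and Accuracy.** Within the same class, and for fixed $0<\theta\le1/2$, the corollary has three consequences.

- With $\tilde O(m+n)$ total space, error $n^{-\theta}$ takes $\Theta(\log n/\log\log n)$ rounds. So $o(\log n)$ rounds remain possible, but $\mathrm{poly}(\log\log n)$ rounds do not.
- With $\tilde O(m+n)$ total space and $O(\log^2\log n)$ rounds, the best achievable error is $2^{-\Theta(\log^3\log n)}$.
- For error $n^{-\theta}$ in $O(\log^2\log n)$ rounds, the overhead $K=n^{\Theta(1/\log^2\log n)}$ is necessary and sufficient.

**What Remains Open.** Theorem 1 gives nothing when $\Lambda=\Theta(n)$, so it is not a lower bound for unrestricted MPC. We do not prove that the additive $\log\log(1/\epsilon)$ term is needed. For errors polynomially smaller than $n^{-1/2}$ the lower bound still applies, but Theorem 2 no longer has near-linear space on sparse graphs.

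## References

[1] S. Luo and Z. Zhu. Massively parallel single-source SimRanks in $o(\log n)$ rounds. arXiv:2304.04015, 2023.

[2] G. Jeh and J. Widom. SimRank: a measure of structural-context similarity. KDD, 2002.

[3] H. Karloff, S. Suri, and S. Vassilvitskii. A model of computation for MapReduce. SODA, 2010.

[4] J. Łącki, S. Mitrović, K. Onak, and P. Sankowski. Walking randomly, massively, and efficiently. STOC, 2020.

[5] M. Kapralov, S. Lattanzi, N. Nouri, and J. Tardos. Efficient and local parallel random walks. NeurIPS, 2021.

[6] A. Balliu, S. Brandt, M. Fischer, R. Latypov, Y. Maus, D. Olivetti, and J. Uitto. Exponential speedup over locality in MPC with optimal memory. arXiv:2208.09453, 2022.

[7] T. Roughgarden, S. Vassilvitskii, and J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). J. ACM, 2018.

[8] P. Beame, P. Koutris, and D. Suciu. Communication steps for parallel query processing. PODS, 2013.

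[9] M. Ghaffari, F. Kuhn, and J. Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. FOCS, 2019.

[10] A. Pietracaprina, G. Pucci, M. Riondato, F. Silvestri, and E. Upfal. Space-round tradeoffs for MapReduce computations. ICS, 2012.

[11] K.-M. Chung, K.-Y. Ho, and X. Sun. On the hardness of massively parallel computation. SPAA, 2020.

[12] A. Siegel. On universal classes of extremely random constant-time hash functions. SIAM J. Comput., 2004.

[13] R. Panigrahy, K. Talwar, and U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.

[14] K. G. Larsen. Higher cell probe lower bounds for evaluating polynomials. FOCS, 2012.

[15] R. Gennaro and L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. FOCS, 2000.

[16] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. Bull. Amer. Math. Soc., 2006.

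[17] J. Cheney, A. Ahmed, and U. A. Acar. Provenance as dependency analysis. DBPL, 2007.

[18] J. H. Halton. Sequential Monte Carlo. Proc. Cambridge Philos. Soc., 1962.

[19] D. Fogaras and B. Rácz. Scaling link-based similarity search. WWW, 2005.

[20] B. Bahmani, K. Chakrabarti, and D. Xin. Fast personalized PageRank on MapReduce. SIGMOD, 2011.

[21] H. Wang, Z. Wei, Y. Yuan, X. Du, and J.-R. Wen. Exact single-source SimRank computation on large graphs. SIGMOD, 2020.

[22] B. Tian and X. Xiao. SLING: a near-optimal index structure for SimRank. SIGMOD, 2016.

[23] T. Maehara, M. Kusumoto, and K. Kawarabayashi. Efficient SimRank computation via linearization. arXiv:1411.7228, 2014.

[24] M. T. Goodrich, N. Sitchinava, and Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC, 2011.

## A Missing Lineage Analysis

Here $S=n^\alpha$ and $M$ is polynomial in $n$. Each modification below costs $O(1)$ rounds and a constant factor in space.

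### A.1 Arbitrary Algorithms

Aggregate a token over all input edges along a tree of machines, marking all inputs at each tree node. Broadcast the token and make it a premise of every estimate. Every edge then belongs to every lineage, so Definition 1 holds with $\Lambda\le8n$. The size of $\Lambda$ is therefore the only real restriction in Theorem 1.

### A.2 Walk-Based Algorithms

Suppose that the estimate for $u$ is a randomized function of independent walks sampled from $u$ and from $s$, as in [1]. The sampler may use any global information.

After sampling, use one lookup to attach to every step the input edge that it traverses. Aggregate a token over the edges attached to the walks from $u$, and make it the only premise of the estimate for $u$. The lineage then consists of edges into ancestors of $u$, so $\Lambda\le8\sqrt n$.

On adjacent graphs, the walks from $s$ can be coupled to be identical. The walks from $u$ can be coupled to agree unless they traverse the replaced edge. Hence Definition 1 holds. Its slack of $1/10$ also covers the $O(1/n)$ failure probability of the sampler used in [1].

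## B Missing Proofs

### B.1 Proof of Lemma 3

Let $T_i$ be the transition matrix from $v_{i-1}$ to $v_i$ under a uniform label $a_i$. It is a permutation matrix times $W$, so (3) gives $\|T_i-J\|_2\le0.89$. Let $\Pi_i$ be the coordinate projection onto $Y_i$. Then

$$\|\Pi_iT_i\Pi_{i+1}\|_2\le\frac{\sqrt{|Y_i||Y_{i+1}|}}{N}+0.89\le0.9.$$

The fraction in the lemma equals $\frac1N\mathbf 1^\top\Pi_1T_1\Pi_2\cdots T_{L-1}\Pi_L\mathbf 1$. Since $\Pi_i^2=\Pi_i$, it is at most

$$\frac1N\,\|\Pi_1\mathbf 1\|_2\,\|\Pi_L\mathbf 1\|_2\cdot0.9^{L-1}\le0.01\cdot0.9^{L-1}\le0.9^L.\qquad∎$$

### B.2 Proof of Theorem 1

Put $X=\min\{1/\epsilon,n/\Lambda\}$, $\Gamma=K\log n$ and $d=\log(8/c^2)$. Choose $\kappa\in(0,1/3]$ with $24d\kappa<\log(19/18)$.

Suppose that $R+1<\kappa\log X/\log\Gamma$. Then $n\ge X>\Gamma^{1/\kappa}\ge\log^3n$. In particular $K\le n$, so $M$ is polynomial in $n$. Set

$$L=\Big\lfloor\frac{\log X}{3d}\Big\rfloor,\qquad N=\Big\lfloor\sqrt{\frac{n}{11L}}\Big\rfloor^2 .$$

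As $n$ grows, $L$ tends to infinity. For large $n$ we have

$$\frac{\log X}{6d}\le L\le\log n,\qquad N\ge\frac n{44L},\qquad R+1<\frac{6d\kappa L}{\log\Gamma}\le L.$$

We now check the hypotheses of Section 5, for large $n$.

**Size and thinness.** The construction has at most $11LN\le n$ nodes. Also $8^L\le(8/c^2)^L\le X^{1/3}\le n^{1/3}$. Each node thus has at most $3n^{1/3}\le\sqrt n$ ancestors.

**Accuracy.** We have $\Delta=c\,(c^2/8)^L\ge cX^{-1/3}>2/X\ge2\epsilon$.

**List size.** Since $\Lambda\le n/X$,

$$100\Lambda\cdot8^L\le100nX^{-2/3}\le\frac{100n}{\log^2n}\le\frac N{2200}.$$

**Sampling rate.** Since $S\le n^\alpha$, the quantity $N/(100(R+1)B)$ is at least $1$. Since $m\le8n$, we have $MB=O(Kn\log n)$. Therefore

$$p\ge\min\Big\{1,\frac{N}{200(R+1)MB}\Big\}=\Omega\Big(\frac1{K\log^3n}\Big),$$

and so $p\ge\Gamma^{-4}$. It follows that $p^{R+1}\ge2^{-24d\kappa L}>(18/19)^L$.

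Lemmas 2 and 4 now give (5). The right side of (5) tends to zero with $n$, a contradiction. ∎

### B.3 Proof of Lemma 5

**Sampling.** Independently for every $(v,t)$ with $t<2\ell$ and $\mathcal I(v)\ne\emptyset$, choose a uniform $w\in\mathcal I(v)$ and point to $(w,t+1)$. Let $F$ be the $0/1$ matrix of these pointers.

Each row of $(I-F)^{-1}=\sum_iF^i$ is the indicator of a path with at most $H$ states. Pointer doubling finds all these paths in $O(1+\log\ell)$ rounds. Choices at different times are independent, so $\mathbb E(I-F)^{-1}=A$.

Let $\hat A$ be the average of $\nu=\lceil80KH^2\ln n\rceil$ independent copies of $(I-F)^{-1}$. For a fixed vector $y$, each coordinate of $(I-F)^{-1}y$ has absolute value at most $H\|y\|_\infty$. Hoeffding's inequality gives

$$\Pr\Big[\|(A-\hat A)y\|_\infty>\frac{\|y\|_\infty}{2\sqrt K}\Big]\le2|U|\,e^{-\nu/(8KH^2)}\le2|U|\,n^{-10}. \tag{6}$$

Build $\rho=\lceil2\log(2H/\delta)/\log K\rceil$ independent matrices $\hat A_1,\dots,\hat A_\rho$ of this kind in parallel. Together with $Q$, they take $\tilde O(m+Kn)$ space.

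**Part 1.** Set $y_0=0$ and

$$y_i=y_{i-1}+\hat A_i\big(y-(I-Q)y_{i-1}\big).$$

The error $r_i=Ay-y_i$ satisfies $r_i=(A-\hat A_i)(I-Q)r_{i-1}$. The vector $(I-Q)r_{i-1}$ is independent of $\hat A_i$, and its norm is at most $2\|r_{i-1}\|_\infty$. By (6), with probability at least $1-n^{-5}$ every iteration divides the error by at least $\sqrt K$. Since $\|r_0\|_\infty\le H$, we then have $\|r_\rho\|_\infty\le\delta/2$. Each iteration takes $O(1)$ rounds.

**Part 2.** Put $E_i=I-\hat A_i(I-Q)$. The iteration computes $y_\rho=\tilde Ay$, where

$$\tilde A=\sum_{i=1}^{\rho}E_\rho\cdots E_{i+1}\hat A_i$$

does not depend on $y$. Apply Part 1 to all $|U|\le n^2$ standard basis vectors. With probability at least $1-n^{-3}$, every entry of $\tilde A-A$ has absolute value at most $\delta/2$.

To compute row $(s,0)$ of $\tilde A$, let $f_\rho$ be the corresponding unit row vector and set $f_{i-1}=f_iE_i$. The row is $\sum_if_i\hat A_i$, which takes $O(\rho)$ sparse products.

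**Precision.** There are $O(\log n)$ successive products, and all matrices have absolute row and column sums polynomial in $n$. Fixed-point numbers with $O(\log^2n)$ bits therefore keep the total rounding error below $\delta/2$. This costs a logarithmic factor in space. ∎

### B.4 Proof of Lemma 6

**Copies.** Let $q(v)=\sum_{t=0}^{2\ell}P^t(s,v)$. Give each node $v$

$$\beta(v)=1+\Big\lceil Z\sum_{t=0}^{2\ell}\hat p_t(v)\Big\rceil$$

copies. Since $ZH\delta=1$, we have $Zq(v)\le\beta(v)\le Zq(v)+3$. The total number of copies is at most $ZH+3n=\tilde O(n+\epsilon^{-2})$.

**Walks.** Independently for each copy of $v$ and each time $t<\ell$, choose a successor as follows. If $\mathcal I(v)\ne\emptyset$, then with probability $\sqrt c$ choose a uniform in-neighbor of $v$ and a uniform copy of that in-neighbor. In all other cases, stop. Build two independent systems of this kind, red and blue. Find all their paths by pointer doubling, in $O(1+\log\ell)$ rounds.

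Fix $w$, and let $i\in[\beta(w)]$. The red and blue paths from copy $i$ of $w$ at time $0$ project to two independent $\sqrt c$-walks, truncated after $\ell$ steps. Let $X_i$ indicate that these projected walks do not meet at any step $1,\dots,\ell$. Let $\bar X$ be the average of the $X_i$. A later meeting requires both walks to survive $\ell+1$ steps, so

$$|\mathbb E\bar X-D(w)|\le c^{\ell+1}\le\xi.$$

**Variance.** Let $\mu=\max_{t\le\ell}P^t(s,w)$. There is nothing to prove if $\mu=0$. Otherwise, for all $t\le\ell$ and all $v$,

$$\mu\,P^t(w,v)\le q(v)\le\beta(v)/Z.$$

Take two different copies $i,i'$ of $w$. Their red paths can be coupled with independent walks on copies, up to the first time that those walks occupy the same copy. The probability of such a collision is at most

$$\sum_{t=1}^{\ell}\sum_v\frac{P^t(w,v)^2}{\beta(v)}\le\frac{\ell}{Z\mu}.$$

The same holds for the blue paths, so $\mathrm{Cov}(X_i,X_{i'})\le2\ell/(Z\mu)$. Also $\beta(w)\ge Z\mu$. Hence

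$$\mathrm{Var}\,\bar X\le\frac1{\beta(w)}+\frac{2\ell}{Z\mu}\le\frac{3\ell}{Z\mu}\le\frac{\xi^2}{4\mu^2}.$$

By Chebyshev's inequality, $\mu\,|\bar X-\mathbb E\bar X|\le\xi$ with probability at least $3/4$. Run $O(\log n)$ independent repetitions in parallel, and let $\hat D(w)$ be the median. Then $\mu\,|\hat D(w)-D(w)|\le2\xi$ with probability at least $1-n^{-3}$. A union bound over $w$ finishes the proof. ∎

### B.5 Proof of Theorem 2

The round and space bounds follow from Lemmas 5 and 6. If Step 1 fails and Step 2 would exceed its space bound, the algorithm aborts. The total failure probability is at most $1/n$ for large $n$.

**Accuracy.** Suppose that no step fails. For $t\le\ell$,

$$\big|x(w,t)-c^tD(w)P^t(s,w)\big|\le c^t(\delta+2\xi)\le3\xi c^t.$$

We have $(Ax)(u,0)=\sum_{t\le\ell}\sum_wP^t(u,w)\,x(w,t)$, and each row of $P^t$ sums to at most $1$. The terms of (2) with $t>\ell$ sum to at most $c^{\ell+1}/(1-c)$. The final error is therefore at most

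$$\frac{3\xi}{1-c}+\frac{c^{\ell+1}}{1-c}+\delta\le\frac{5\xi}{1-c}=\epsilon.$$

**Traceability.** Give the entries of $x$ no premises. In Step 4, mark words as follows.

- An entry of $Q$ or a sampled pointer has its input edge as its premise.
- A concatenated path has its two parts as premises.
- A matrix entry obtained from paths has those paths as premises.
- Any other arithmetic result has its operands as premises, and a copied word has its original.

Degrees, ranks and sorting pivots are not marked. By induction, a coordinate or matrix row indexed by $(v,t)$ has in its lineage only edges into ancestors of $v$. On thin graphs this gives $\Lambda\le8\sqrt n$.

Now let $G$ and $G'$ be adjacent. Couple the runs by identifying $e$ with $e'$ and making the same random choices of edges. The vector $x$ vanishes outside the ancestors of $s$. On those ancestors, it depends only on their incoming edges and on the random choices made there. We can thus make $x$ the same in both runs, unless one of them aborts.

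All in-degrees also agree. So if neither lineage of $u$ contains the replaced edge, Step 4 evaluates the same expression for $u$ in both runs, and the two estimates are equal. The probability of an abort is within the slack of Definition 1. ∎
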